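# Sampling and Remote Estimation for Reversible Markov Signals: A Prophet Inequality and the Limited Value of Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal samplers are known for the Wiener and Ornstein-Uhlenbeck (OU) processes and for related signals with symmetric innovations. This paper treats every finite-variance signal, in any dimension, that is a function of a stationary, reversible, continuous-time Markov process observed by the sampler. For a channel without delay, we compare three problems: (i) the joint design of a causal sampler, encoder and estimator; (ii) causal sampling for an estimator that only holds the last point received; and (iii) approximation by a step function chosen with the whole signal path known in advance. We prove that the three are equivalent up to a factor $1+\varepsilon$ in mean-squared error and a factor $C_\varepsilon$ in sampling rate. The constant $C_\varepsilon$ is large, but it depends only on $\varepsilon$. For a queue with i.i.d. service times $Y$ of finite second moment, the optimal error is comparable to an age penalty plus the error in (iii), with constant factors in rate and error that depend only on $\mathbb E[Y^2]/\mathbb E[Y]^2$. For stationary diffusions on an open interval, an explicit level-crossing sampler attains these guarantees. Without reversibility, the comparison of (ii) with either (i) or (iii) can fail.

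## I. Introduction

A monitor that follows a remote signal must work with the samples delivered so far. The age of information measures how old the newest of them is [1]. When the sampling times ignore the signal, the estimation error of a stationary Markov source is a function of the age [2]. A sampler that watches the signal can do better. Sun, Polyanskiy and Uysal [3] found the best such sampler for a Wiener process sent through a queue, and Ornee and Sun [4] solved the problem for the OU process. The latter paper leaves open what structure survives for general signals, such as Feller processes.

The OU problem is tractable because the error after a sample does not depend on the sampled value. For a general signal this is false. The estimator may extrapolate along any curve, and it may learn from the absence of packets. The best curve depends on the sampler, and the best sampler depends on the curve.

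We use a different property of the OU process: it looks the same when time runs backward. Stationary one-dimensional diffusions, birth-death chains, random walks on undirected graphs, and gradient Langevin diffusions in any dimension share this property. For such signals, the contributions are as follows.

- **Prediction has limited value.** Without delay, take any causal scheme, with arbitrary packet contents and an arbitrary estimator. Its error is matched within $1+\varepsilon$ by a scheme that samples at most $C_\varepsilon$ times as often and whose estimator holds the last point received. This estimator needs no clock and no model.
- **A prophet inequality holds.** The same guarantee holds against every step function chosen with knowledge of the future. Up to these factors, the joint design problem therefore has the value of an offline segmentation problem.
- **The queue and the signal separate.** If the service time has a finite second moment, the optimal error is comparable to an age term plus the segmentation error at a comparable rate.
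- **Thresholds suffice on the line.** For stationary diffusions on an open interval, the sampler can be a level-crossing rule built from the scale function and the stationary law.

Unlike the solution in [4], these results are not exact, and the constants are far too large for numerical design. They are, however, independent of the signal, its dimension, and the sampling rate.

### A. Related Work

Threshold sampling of scalar linear systems was studied in [5], [6]. Joint optimality of a threshold sampler and a simple estimator is known under symmetry and unimodality assumptions [7]–[9]. The closest continuous-time result is that of Guo and Kostina [10], which requires residuals that are independent of the past and have even, quasi-concave densities. Multidimensional linear systems were considered in [11]. Recent papers study estimators that improve on holding the last sample, for Wiener processes [12] and for queried Markov chains [13]. For nonlinear diffusions, high-rate asymptotics are available for causal discretization [14] and for offline free-knot approximation [15]. We know of no earlier comparison of these problems that is uniform over reversible signals and rates.

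Offline segmentation by dynamic programming goes back to Bellman [16], and prophet inequalities to Krengel and Sucheston [17]. Level-crossing sampling is classical [18]. Our proofs use reflection positivity, that is, the fact that the past and the future of a reversible process are conditionally independent copies. The second-moment estimate in Appendix D is a Markov-type argument in the spirit of Ball [19]. The choice of scale there is a standard energy-increment argument.

## II. Model and Formulation

### A. System Model

**Assumption 1.** $Z_t$, $t\in\mathbb R$, is a stationary Markov process with càdlàg paths in a Polish space and stationary law $\pi$. It is reversible: $(Z_t)$ and $(Z_{-t})$ have the same finite-dimensional distributions. The signal is $X_t=F(Z_t)$, where $F$ is a measurable map into a separable real Hilbert space $\mathcal H$ and $\mathbb E|X_0|^2<\infty$.

The sampler observes $Z$. Its packets pass through a single-server, first-come, first-served queue with instantaneous acknowledgements. The service times $Y_i$ are i.i.d. and independent of $Z$. Either $0<\mathbb E[Y]<\infty$, or $Y\equiv0$, which we call the channel without delay.

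### B. Sampling Policies

Every policy may use independent randomness $U$. Let $\mathcal F_t$ be the right-continuous filtration generated by the past of $Z$, by $U$, and by all service times. The process $Z$ is Markov in this filtration, because its semigroup is continuous on $L^2(\pi)$.

In a **causal policy**, the generation time and the content of each packet depend only on $U$ and on the states and acknowledgements seen so far. The estimate $\hat X_t$ is any measurable function of $t$, $U$, and the contents and delivery times of the packets delivered by time $t$. In particular, it may exploit silence.

The **plan** $m_s(t)$, $t\ge s$, is the estimate that would be produced at time $t$ if no packet were generated after $s$. It is $\mathcal F_s$-measurable, and $\hat X_t=m_s(t)$ unless a packet is generated in $(s,t]$.

A **hold policy** is a causal policy in which each packet is a point of $\mathcal H$ and $\hat X_t$ is the last point delivered, initially $0$. The sampler chooses this point. It need not be the current value of $X$.

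A **clairvoyant policy** is any step function $\hat X$ that depends measurably on $U$ and the entire path of $Z$. Its jumps count as samples.

### C. Problem Formulation

If $N_T$ is the number of samples in $[0,T]$, the error and the rate of a policy are
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|X_t-\hat X_t|^2dt,\qquad \limsup_{T\to\infty}\frac{\mathbb E[N_T]}T .$$
The infimum of the error subject to a rate of at most $f$ is denoted as follows.

| Policies | Without delay | Through the queue |
|---|---|---|
| causal | $\mathsf{mse}_{\rm causal}(f)$ | $\mathsf{mse}_{\rm opt}(f)$ |
| hold | $\mathsf{mse}_{\rm hold}(f)$ | $\mathsf{mse}_{\text{q-hold}}(f)$ |
| clairvoyant | $\mathsf{mse}_{\rm seg}(f)$ | not used |

Both $\mathsf{mse}_{\rm causal}$ and $\mathsf{mse}_{\rm seg}$ are at most $\mathsf{mse}_{\rm hold}$. Also $\mathsf{mse}_{\rm causal}\le\mathsf{mse}_{\rm opt}$, since a queue can be simulated from $U$.

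## III. Main Results

### A. Sampling without Delay

**Theorem 1.** For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that under Assumption 1, for all $f>0$,
$$\mathsf{mse}_{\rm hold}(C_\varepsilon f)\le(1+\varepsilon)\min\{\mathsf{mse}_{\rm causal}(f),\ \mathsf{mse}_{\rm seg}(f)\}.\tag{1}$$
One can take $C_\varepsilon=\exp\big(O(\varepsilon^{-6}\log(2/\varepsilon))\big)$. For the comparison with $\mathsf{mse}_{\rm seg}$ alone, $O(\varepsilon^{-7})$ suffices. If $1+\varepsilon$ is replaced by $2+\varepsilon$, then $O(\varepsilon^{-9})$ suffices for both.

Hence each of the three zero-delay functions, evaluated at $C_\varepsilon f$, is at most $1+\varepsilon$ times any other, evaluated at $f$.

### B. Sampling through a Queue

Define the age penalties of prediction and of holding by
$$p(t)=\mathbb E\big|X_t-\mathbb E[X_t|Z_0]\big|^2,\qquad q(t)=\mathbb E|X_t-X_0|^2 ,$$
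and put
$$\mathsf{mse}_Y=\mathbb E[p(Y)],\qquad \mathsf{mse}_{\rm zw}=\frac1{\mathbb E[Y]}\,\mathbb E\int_0^{Y_2}q(Y_1+u)\,du .$$
The first quantity extends the lower bound $\mathsf{mse}_{Y_i}$ of [4]. The second is the error of zero-wait sampling when the last sample is held.

**Theorem 2.** Under Assumption 1, if $0<\mathbb E[Y]<\infty$, then for all $f>0$ and $\varepsilon\in(0,1]$,
$$\mathsf{mse}_{\rm opt}(f)\ge\max\Big\{\mathsf{mse}_Y,\ \frac{\mathsf{mse}_{\rm seg}(C_\varepsilon f)}{1+\varepsilon}\Big\},\tag{2}$$
$$\sqrt{\mathsf{mse}_{\text{q-hold}}(C_\varepsilon f)}\le\sqrt{\mathsf{mse}_{\rm zw}}+\sqrt{(1+\varepsilon)\min\{\mathsf{mse}_{\rm seg}(f),\mathsf{mse}_{\rm opt}(f)\}} .\tag{3}$$
If also $\kappa=\mathbb E[Y^2]/\mathbb E[Y]^2<\infty$, then $\mathsf{mse}_{\rm zw}\le2\kappa\,\mathsf{mse}_Y$, and therefore
$$\mathsf{mse}_{\text{q-hold}}(C_\varepsilon f)\le\big(\sqrt{2\kappa}+\sqrt{1+\varepsilon}\big)^2\,\mathsf{mse}_{\rm opt}(f).$$

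*Proof.* See Appendix E.

With $\varepsilon=1$ and $\kappa<\infty$, this gives the separation
$$\tfrac13\big[\mathsf{mse}_Y+\mathsf{mse}_{\rm seg}(C_1f)\big]\le\mathsf{mse}_{\rm opt}(f)\le4\big[\kappa\,\mathsf{mse}_Y+\mathsf{mse}_{\rm seg}(f/C_1)\big].$$

### C. Special Case: One-Dimensional Diffusions

Let $Z$ be a stationary regular diffusion on an open interval. It is reversible and recurrent. In natural scale its state space is $\mathbb R$, and we normalize the scale so that the generator is $\frac{d}{d\pi}\frac d{dz}$. Suppose that $F$ is not almost surely constant.

For an interval $Q$, let $kQ$ be the concentric interval $k$ times as long. Given $\lambda>0$, call a dyadic interval $Q$ **rough** if
$$|Q|\,\min_{m\in\mathcal H}\int_{3Q}|F-m|^2d\pi>\lambda .$$
The maximal dyadic intervals that are not rough tile $\mathbb R$. Let $z_i$, $i\in\mathbb Z$, be their endpoints in increasing order. Let $\varphi_i$ be the piecewise linear function equal to $1$ at $z_i$ and $0$ at the other levels.

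The **level-crossing policy** samples whenever $Z$ reaches a level different from the last one reached. At $z_i$ it sends
$$m_i=\int\varphi_iF\,d\pi\Big/\int\varphi_i\,d\pi .$$

**Theorem 3.** In this setting, with $\mathbb E|X_0|^2<\infty$ and no delay, the level-crossing policy has
$$\text{rate}=\sum_i\frac2{z_{i+1}-z_i},\qquad\text{error}=\sum_i\int\varphi_i|F-m_i|^2d\pi .\tag{4}$$
For all $\varepsilon\in(0,1]$, $f>0$ and $D>\min\{\mathsf{mse}_{\rm causal}(f),\mathsf{mse}_{\rm seg}(f)\}$, some $\lambda$ gives an error of at most $(1+\varepsilon)D$ and a rate of at most $C'_\varepsilon f$. Here $C'_\varepsilon$ depends only on $\varepsilon$. Forwarded through the queue as in Appendix E, these policies also yield (3), with $C'_\varepsilon$ in place of $C_\varepsilon$.

*Proof.* See Appendix F.

### D. Discussion of the Results

Given the present state, the reversed past is an independent copy of the future. A predictable signal is therefore nearly symmetric about most instants, and such a path is nearly constant. Likewise, if the path is nearly constant around most instants, then the past already supplies a good point to hold.

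The difficulty is the meaning of "most instants." A reversible process can move between time scales that differ by arbitrary factors, and nearly all of its sampling cost may arise in a tiny fraction of the time. We therefore measure time with a clock obtained from the Bellman equation for hold policies. The speed of this clock is a function of the state, so it respects time reversal.

## IV. Proof of the Main Results

We prove Theorem 1 in four steps. (i) We construct the clock. (ii) We show that the signal accumulates nearly one unit of variation per tick. (iii) We show that a causal policy must pay for this variation, with a weight between $0$ and $2$. (iv) We show that at a suitable scale this weight averages to nearly $1$.

### A. Preliminaries

Fix $0<\varepsilon\le1/24$. For a time interval $I$, let $\bar X_I$ be the average of $X$ over $I$, and put
$$V(I)=\int_I|X_t-\bar X_I|^2dt=\frac1{|I|}\iint_{u<u',\ u,u'\in I}|X_u-X_{u'}|^2\,du\,du' .\tag{5}$$

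Consider the zero-delay hold policies for which $\mathbb E|X_t-\hat X_t|^2$ is bounded in $t$. Let $J(c)$ be the infimum over these policies of
$$\limsup_{t\to\infty}\mathbb E|X_t-\hat X_t|^2+c\cdot\text{rate}.$$
We will show that every causal or clairvoyant policy with error at most $D$ and rate at most $f$ satisfies
$$(1-12\varepsilon)J(c)\le(1+\varepsilon)D+C\,c\,f,\tag{6}$$
where $C$ depends only on $\varepsilon$.

This implies Theorem 1. Take any $D$ larger than the minimum in (1), and set $c=\varepsilon D/(Cf)$. A nearly optimal policy for $J(c)$ has error at most $(1+O(\varepsilon))D$ and rate at most $O(D/c)=O(Cf/\varepsilon)$. It remains only to rescale $\varepsilon$.

To prove (6), replace $X$ by $X/\sqrt c$, so that $c=1$. We may assume that $J=J(1)>0$.

We may also assume that the competing policy is jointly stationary with $Z$. To arrange this, restart it every $T$ time units with fresh randomness and a uniformly random phase, and count each restart as a sample. As $T\to\infty$, the error and the rate are at most $D+o(1)$ and $f+o(1)$. Write $e(u)=|X_u-\hat X_u|^2$.

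### B. A Clock from the Hold Problem

**Lemma 1.** For every $\eta>0$ there is a bounded measurable $g\ge0$ such that $J\le\mathbb E[g(Z_0)]+\eta$ and
$$\mathbb E\Big[\int_\sigma^\tau g(Z_t)\,dt\,\Big|\,\mathcal F_\sigma\Big]\le1+\mathbb E\Big[\int_\sigma^\tau|X_t-m|^2dt\,\Big|\,\mathcal F_\sigma\Big]\tag{7}$$
for all integrable stopping times $0\le\sigma\le\tau$ and all $\mathcal F_\sigma$-measurable $m\in\mathcal H$. Inequality (7) remains true if the law is reweighted by a function of $Z_0$, or if independent randomness is added to the filtration.

*Proof.* See Appendix A.

Take $\eta=\varepsilon J$, and put $r=g+\eta$ and $\bar r=\mathbb E[r(Z_0)]$. Then $\bar r\ge J$ and $\eta\le\varepsilon\bar r$.

Conditionally on $Z$ and the policy, place Poisson **ticks** with intensity $r(Z_t)$. Generate them from an independent planar Poisson process, and add the past of that process to the filtration. Call the intervals between consecutive ticks **cells**.

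Let $\mathbb P^0$ be the Palm law of the ticks. It is obtained by weighting $\mathbb P$ by $r(Z_0)/\bar r$ and inserting a tick at $0$. We use three standard facts [20], [21]:

- Under $\mathbb P^0$, the sequence of cells, with everything that occurs on them, is stationary.
- A jointly stationary random measure of intensity $a$ gives a cell the expected mass $a/\bar r$. Thus a cell has expected length $1/\bar r$, expected error at most $D/\bar r$, and at most $f/\bar r$ samples on average.
- If each tick is retained independently with probability $1/K$, a typical interval between retained ticks consists of $N$ cells. Here $N$ is geometric with mean $K$ and is independent of the cells.

Reversibility enters through the following property, which holds under both $\mathbb P$ and $\mathbb P^0$.

**(R)** Given $Z_0$, the forward path with its ticks is independent of $\mathcal F_0$, and it has the same law as the time-reversed backward path with its ticks.

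### C. Variation per Tick and the Prophet Inequality

Let $V_n$ be the value of $V$ on the union of the first $n$ cells after time $0$.

**Lemma 2.** For all $n\ge1$, $\ \mathbb E^0\min\{V_n,n\}\ge(1-5\varepsilon)n-100\varepsilon^{-5}$.

*Proof.* See Appendix B.

Set $K_0=\lceil100\varepsilon^{-6}\rceil$. If a clairvoyant policy has no jump in the first $n$ cells, its error there is at least $V_n$. Hence
$$\mathbb E^0\min\{V_n,n\}\le nD/\bar r+n^2f/\bar r .$$
Taking $n=K_0$ gives $(1-6\varepsilon)\bar r\le D+K_0f$. This proves (6) for clairvoyant policies, with $C=O(\varepsilon^{-6})$.

### D. A Lower Bound for Causal Policies

For $K\ge K_0$, let $I$ be the union of the first $N$ cells, where $N$ is geometric with mean $K$. For an interval $I=[a,b)$, let $\theta_I(u)=(u-a)/(b-a)$. Define
$$\Lambda=K/\varepsilon,\qquad H=40/\varepsilon^2,\qquad\Psi(x)=\tfrac\Lambda2\big(1-e^{-2x/\Lambda}\big),$$
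$$W(I)=\min\Big\{HK,\ \int_I2\theta_I(u)\,e(u)\,du\Big\}.$$

**Lemma 3.** For a stationary causal policy,
$$(1-2\varepsilon)\,\mathbb E^0\Psi(V(I))\le(1+\varepsilon)\,\mathbb E^0W(I)+HK^2f/\bar r .$$

*Proof.* See Appendix C.

The function $\Psi$ is increasing and $\Psi(x)\ge x-x^2/\Lambda$. Therefore $\Psi(V(I))\ge\min\{V(I),N\}-N^2/\Lambda$. Since $\mathbb E[N^2]\le2K^2$, Lemma 2 gives $\mathbb E^0\Psi(V(I))\ge(1-8\varepsilon)K$. Consequently,
$$(1-10\varepsilon)K\le(1+\varepsilon)\,\mathbb E^0W(I)+HK^2f/\bar r .\tag{8}$$

The bound $\theta_I\le1$ gives $\mathbb E^0W(I)\le2KD/\bar r$. With $K=K_0$, this already proves the version of Theorem 1 with factor $2+\varepsilon$, because $HK_0=O(\varepsilon^{-8})$.

### E. Removing the Factor Two

**Lemma 4.** Let $R=\lceil10^6\varepsilon^{-6}\rceil$. If $D\le\bar r$, there is a $K\in[K_0,K_0R^{2R}]$ such that
$$\mathbb E^0W(I)\le K(D/\bar r+\varepsilon).$$

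*Proof.* See Appendix D.

If $D>\bar r$, then $J<D$ and (6) holds. Otherwise, Lemma 4 and (8) give
$$(1-12\varepsilon)\bar r\le(1+\varepsilon)D+HK_0R^{2R}f .$$
This proves (6) and completes the proof of Theorem 1. ∎

## V. Examples

**1) The factor $1+\varepsilon$ in (1) cannot be replaced by $1$.** Let $X_t\in\{-1,1\}$ change sign at rate $1$. For a hold policy we may assume $|\hat X_t|\le1$. Since $X_t+2\int_0^tX_u\,du$ is a martingale, optional stopping between samples gives
$$\mathbb E\int_0^T\hat X_tX_t\,dt\le\mathbb E[N_T]+1 .$$
Hence $\mathsf{mse}_{\rm hold}(f)\ge1-2f$.

For $f<2$, a clairvoyant policy can copy the sojourns longer than $\log(2/f)$ and output $0$ elsewhere. Such sojourns occur at rate $f/2$, so $\mathsf{mse}_{\rm seg}(f)\le1-\frac f2\log\frac2f$. For any fixed $C$, it follows that $\mathsf{mse}_{\rm hold}(Cf)>\mathsf{mse}_{\rm seg}(f)$ when $f$ is small.

**2) Without reversibility, prediction can have unbounded value.** Let $X_t$ rotate at unit speed on the unit circle, with a uniform initial angle. One sample determines the path, so $\mathsf{mse}_{\rm causal}(f)=0$. For a hold policy of rate at most $f$, divide time into intervals of length $1/(2f)$. On average at least half of them contain no sample, so $\mathsf{mse}_{\rm hold}(f)>0$ for every $f$.

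**3) Without reversibility, foresight can have unbounded value.** Divide time into periods with a uniformly random phase. Each period has $k$ stages. Stage $j$ lasts $L^j$, and during it
$$X=\sum_{i\le j}\xi_iL^{-i/2},$$
where $\xi_j$ is a fair sign drawn at the start of stage $j$. The phase and the signs drawn so far in the current period form a stationary Markov process.

A clairvoyant policy that holds the final value uses one sample per period and has expected error at most $k/(L-1)$ per period. On the other hand, the two possible paths in each stage are at $L^2$-distance $2$. A plan made before the stage is at distance at least $1$ from one of them. For a causal policy, the expected error plus the expected number of samples is therefore at least $k/2$ per period. With $C$ samples per period and $k\ge2C+2$, the ratio of the two errors tends to infinity with $L$.

## VI. Conclusion

For stationary reversible Markov signals and no delay, prediction, coding, the use of silence, and foresight in choosing a step function are worth at most a factor $C_\varepsilon$ in rate and $1+\varepsilon$ in error. A queue whose service time has a finite second moment adds an age penalty, up to constants that depend on $\kappa$. The true order of $C_\varepsilon$ remains open. It is also open whether hold policies are within universal factors of optimal when the service time is only assumed to have a finite mean.

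## References

[1] S. Kaul, R. D. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[2] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, 2019.

[3] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[4] T. Z. Ornee and Y. Sun, "Sampling and remote estimation for the Ornstein-Uhlenbeck process through queues: Age of information and beyond," *IEEE/ACM Trans. Netw.*, vol. 29, 2021; arXiv:1902.03552.

[5] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE CDC*, 2002.

[6] M. Rabi, G. V. Moustakides, and J. S. Baras, "Adaptive sampling for linear state estimation," *SIAM J. Control Optim.*, vol. 50, 2012.

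[7] B. Hajek, K. Mitzel, and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[9] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," arXiv:2002.01581.

[11] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489.

[12] J. Luo, A. Ephremides, and N. Pappas, "Innovation-based sampling for new information," arXiv:2609.37757.

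[13] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems," arXiv:2601.22098.

[14] M. Fukasawa, "Discretization error of stochastic integrals," *Ann. Appl. Probab.*, vol. 21, 2011.

[15] J. Creutzig, T. Müller-Gronbach, and K. Ritter, "Free-knot spline approximation of stochastic processes," *J. Complexity*, vol. 23, 2007.

[16] R. Bellman, "On the approximation of curves by line segments using dynamic programming," *Commun. ACM*, vol. 4, 1961.

[17] U. Krengel and L. Sucheston, "Semiamarts and finite values," *Bull. Amer. Math. Soc.*, vol. 83, 1977.

[18] J. W. Mark and T. D. Todd, "A nonuniform sampling approach to data compression," *IEEE Trans. Commun.*, vol. 29, 1981.

[19] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, 1992.

[20] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

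[21] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[22] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths*. Springer, 1965.

## Appendix A: Proof of Lemma 1

Fix $\delta>0$, $\gamma\in(0,1)$, and a countable dense set $\mathcal M\subset\mathcal H$ containing $0$. Let $P$ be the transition kernel over time $\delta$, and put $\ell(z,m)=\delta|F(z)-m|^2$. Consider
$$v(z,m)=\ell(z,m)+\gamma P\big[\min\{v(\cdot,m),\,1+v_*\}\big](z),\qquad v_*=\inf_{m\in\mathcal M}v(\cdot,m).$$
As an equation for $v-\ell$, this is the fixed-point equation of a $\gamma$-contraction on bounded nonnegative measurable functions. Hence it has a solution.

Put $w=\min\{v-v_*,1\}$ and $g=(v_*-\gamma Pv_*)/\delta$. Then
$$v-v_*=\ell-\delta g+\gamma Pw .\tag{9}$$
Taking the infimum over $m$ shows that $\delta g=\inf_m(\ell+\gamma Pw)\in[0,1]$. Since $0\le w\le v-v_*$, we also have
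$$\delta g-\ell\le Pw-w .\tag{10}$$
Integrating (10) against $\pi$ with $m=0$ gives $\mathbb E[g(Z_0)]\le\mathbb E|X_0|^2$.

*Proof of (7).* Suppose first that $m$ takes values in $\mathcal M$. Let $A\in\mathcal F_\sigma$ and $t_i=u+i\delta$, where $0\le u<\delta$. The event $A\cap\{\sigma\le t_i<\tau\}$ belongs to $\mathcal F_{t_i}$. By (10) and the Markov property,
$$\mathbb E\Big[1_A\!\!\sum_{\sigma\le t_i<\tau}\!\!\delta\big(g(Z_{t_i})-|X_{t_i}-m|^2\big)\Big]\le\mathbb E\Big[1_A\!\!\sum_{\sigma\le t_i<\tau}\!\!\big(w(Z_{t_{i+1}},m)-w(Z_{t_i},m)\big)\Big]\le\mathbb P(A).$$
Averaging over $u$ turns the first sum into the integral in (7). A general $m$ is handled by uniform approximation from $\mathcal M$. Only the Markov property at nonnegative times was used, which proves the last sentence of the lemma.

*Proof of the bound on $J$.* Fix $\zeta\in(0,1)$. Sample at time $0$. At each later time $n\delta$, force a sample with probability $1-\gamma$, independently of everything else. Otherwise sample if $w(Z_{n\delta},m)=1$, where $m$ is the point being held. When sampling in state $z$, send the first $m\in\mathcal M$ with $v(z,m)\le v_*(z)+\zeta$.

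Let $\ell_n$ and $h_n\in[0,1]$ be the values of $\ell$ and $v-v_*$ after decision $n$. Let $s_n$ indicate a sample at that decision. By (9), $\ell_n\le2$ and
$$\mathbb E[\ell_n+s_{n+1}]\le\delta\,\mathbb E[g(Z_0)]+\mathbb E[h_n-h_{n+1}]+1-\gamma+\zeta .$$
The time since the last forced sample converges in law, and $Z$ is stationary. Therefore $\mathbb E[\ell_n]$ and $\mathbb E[s_n]$ converge. Averaging over $n$ shows that the limiting error at grid times, plus the rate, is at most
$$\mathbb E[g(Z_0)]+(1-\gamma+\zeta)/\delta .$$

Between grid times, the root-mean-square error grows by at most $\sup_{t\le\delta}\sqrt{q(t)}$, which tends to $0$ with $\delta$. Since $\mathbb E[g(Z_0)]$ is bounded independently of the parameters, it suffices to choose first $\delta$, and then $1-\gamma$ and $\zeta$, small enough. ∎

## Appendix B: Proof of Lemma 2

Work under $\mathbb P^0$. Let $k=\lceil1/\varepsilon\rceil$. Group the cells into blocks $B_j=[\sigma_j,\sigma_{j+1})$, $j\in\mathbb Z$, of $k$ cells each, with $\sigma_1=0$. For $j\ge1$, call $B_j$ **long** if $|B_j|>\varepsilon\sigma_j$, and let $\rho_j$ be the probability of this event.

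*Step 1: Long blocks are rare.* Consider the events
$$E^-=\Big\{|B_0|>\varepsilon\sum_{l=1-j}^{-1}|B_l|\Big\},\qquad E^+=\Big\{|B_1|>\varepsilon\sum_{l=2}^{j}|B_l|\Big\}.$$
By stationarity, $\mathbb P^0(E^-)=\rho_j$. By (R) and Jensen's inequality, $\mathbb P^0(E^-\cap E^+)\ge\rho_j^2$.

Call $B_i$ dominant if $|B_i|\ge\frac\varepsilon4\sum_{|l-i|<j}|B_l|$. Among $j$ consecutive blocks, at most $4/\varepsilon$ are dominant. Thus a given block is dominant with probability at most $4/(\varepsilon j)$. On $E^-\cap E^+$, the longer of $B_0$ and $B_1$ is dominant. Hence
$$\rho_j\le\sqrt{8/(\varepsilon j)},\qquad\sum_{j=1}^L\rho_j\le6\sqrt L/\varepsilon .\tag{11}$$

*Step 2: Holding the past average.* Let $n=kL$. For $2\le j\le L$, put $m_j=\bar X_{[0,\sigma_j]}$. Let $\tau_j$ be the earliest of $\sigma_{j+1}$, $(1+\varepsilon)\sigma_j$, and the time at which $\int_{\sigma_j}^t|X_u-m_j|^2du$ reaches $k/\varepsilon$. Let $a_j$ be the value of this integral at $\tau_j$, and let $n_j$ be the number of ticks in $(\sigma_j,\tau_j]$. Set $\tau_1=a_1=n_1=0$.

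For adjacent intervals $A$ and $B$,
$$V(A\cup B)-V(A)=V(B)+\frac{|A||B|}{|A|+|B|}\,|\bar X_A-\bar X_B|^2 .$$
Taking $A=[0,\sigma_j]$ and $B=[\sigma_j,\tau_j]$ gives
$$a_j\le(1+\varepsilon)\big[V([0,\tau_j])-V([0,\sigma_j])\big].$$
Since $V([0,t])$ is nondecreasing, $\sum_ja_j\le(1+\varepsilon)V_n$.

If $B_j$ is not long, then $n_j=k$ or $\varepsilon a_j=k$. Writing $\xi_j=n_j-a_j$ and summing over the blocks, we obtain
$$n\le\sum_j\xi_j+(1+\varepsilon)^2V_n+k\,\#\{j\le L:B_j\text{ is long}\}.\tag{12}$$

*Step 3: Conclusion.* The ticks have intensity $g+\eta$, so (7) gives
$$\mathbb E^0[\xi_j|\mathcal F_{\sigma_j}]\le1+\eta\,\mathbb E^0[\tau_j-\sigma_j|\mathcal F_{\sigma_j}] .$$
Also $|\xi_j|\le k/\varepsilon$. The martingale part of $\sum_j\xi_j$ therefore has $L^2$-norm at most $k\sqrt L/\varepsilon$. Together with (11) and (12), this yields
$$\mathbb E^0\big(n-(1+\varepsilon)^2V_n\big)^+\le L+\frac{\eta n}{\bar r}+\frac{7k\sqrt L}\varepsilon .$$
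If $L\ge49\varepsilon^{-4}$, the right side is at most $3\varepsilon n$, and so $\mathbb E^0(n-V_n)^+\le5\varepsilon n$.

For a general $n\ge100\varepsilon^{-5}$, round $n$ down to a multiple of $k$, at a cost of at most $k$. For smaller $n$ the lemma is trivial. ∎

## Appendix C: Proof of Lemma 3

Work first under $\mathbb P$, and retain each tick with probability $1/K$. Let $-\tau^-<0<\tau^+$ be the nearest retained ticks. Put
$$L=\tau^-+\tau^+,\qquad h=\min\{\tau^-,\tau^+\},\qquad Q_t=\int_0^t|X_u-X_{-u}|^2du .$$
By the Palm formula, $\mathbb E[1/L]=\bar r/K<\infty$.

*Step 1: A reflection inequality.* Fix $t>0$ and set $\omega_t=1\{t<h\}\,e^{-Q_t/\Lambda}/L$. We claim that every square-integrable $\mathcal F_0$-measurable $y$ satisfies
$$\mathbb E\big[\omega_t|X_t-X_{-t}|^2\big]\le2\,\mathbb E\big[\omega_t|X_t-y|^2\big].\tag{13}$$

First replace $\omega_t$ by $a^+a^-$, where $a^\pm$ is one bounded nonnegative functional, evaluated on the forward and on the backward path. Put
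$$\phi=\mathbb E[a^+|Z_0],\qquad s^2=\min_{x\in\mathcal H}\mathbb E\big[a^+|X_t-x|^2\,\big|\,Z_0\big].$$
By (R), the left side of (13) equals $2\,\mathbb E[\phi s^2]$. Also by (R), $\mathbb E[a^+|X_t-y|^2\,|\,\mathcal F_0]\ge s^2$. The right side is therefore at least $2\,\mathbb E[a^-s^2]=2\,\mathbb E[\phi s^2]$. So (13) holds for such products, and hence for their nonnegative mixtures.

Now $1/L=\int_0^\infty e^{-\beta\tau^+}e^{-\beta\tau^-}d\beta$, and for $x,x'\in\mathbb R^n$,
$$e^{-|x-x'|^2/\Lambda}=c_{n,\Lambda}\int_{\mathbb R^n}e^{-2|x-\xi|^2/\Lambda}\,e^{-2|x'-\xi|^2/\Lambda}\,d\xi .$$
Apply the last identity to the first $n$ coordinates of $(X_{\pm u})_{0\le u\le t}$ in an orthonormal basis of $L^2([0,t];\mathcal H)$. The resulting weights are mixtures of products, are bounded by $1/(2t)$, and converge to $\omega_t$. Dominated convergence proves (13).

*Step 2: Truncating the plan.* Define
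$$t^*=\inf\Big\{t:\int_0^t|m_0(u)-X_{-u}|^2du>4\Lambda/\varepsilon\Big\}.$$
Set $y_t=m_0(t)$ for $t<t^*$, and $y_t=X_{-t}$ otherwise. Then $y_t$ is $\mathcal F_0$-measurable, and it is square-integrable for almost every $t$. Define
$$\Phi=\int_0^he^{-Q_t/\Lambda}|X_t-X_{-t}|^2dt=\Lambda\big(1-e^{-Q_h/\Lambda}\big),\qquad\Phi'=\int_0^he^{-Q_t/\Lambda}|X_t-y_t|^2dt .$$
Integrating (13) over $t$ gives $\mathbb E[\Phi/L]\le2\,\mathbb E[\Phi'/L]$. On every path,
$$\Phi'\le2\Lambda+8\Lambda/\varepsilon\le HK/4 .$$

Suppose that no sample is taken in $(0,h)$, and put $\mathcal E=\int_0^he(u)\,du$. We claim that
$$\Phi'\le(1+\varepsilon)\mathcal E+\varepsilon\Phi .$$
If $t^*\ge h$, then $\Phi'\le\mathcal E$. If $t^*<h$, then
$$\Phi'\le\mathcal E+\Lambda e^{-Q_{t^*}/\Lambda},\qquad\sqrt{\mathcal E}+\sqrt{Q_{t^*}}\ge2\sqrt{\Lambda/\varepsilon}.$$
In that case either $\Lambda\le\varepsilon\mathcal E$, or $Q_{t^*}\ge\Lambda/\varepsilon$. The second alternative gives $\Lambda e^{-Q_{t^*}/\Lambda}\le\Phi/(e^{1/\varepsilon}-1)\le\varepsilon\Phi$. This proves the claim.

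Let $\chi$ indicate a sample in $(-\tau^-,\tau^+)$. Combining the bounds gives
$$(1-2\varepsilon)\,\mathbb E\Big[\frac{2\Phi}L\Big]\le\mathbb E\Big[\frac{(1+\varepsilon)\min\{HK,4\mathcal E\}+HK\chi}L\Big].\tag{14}$$

*Step 3: Averaging over the center.* By the Palm formula, each expectation in (14) equals $\bar r/K$ times the $\mathbb P^0$-expectation of its numerator, averaged over a center $s$ uniform in $I$.

By (5), the average of $Q_h$ over $s$ is $V(I)/2$. For every $s$ we have $Q_h\le2V(I)$. Since $\Phi$ is concave in $Q_h$ and vanishes at $0$, the average of $2\Phi$ is at least $\Psi(V(I))$.

A time $u\in I=[a,b)$ contributes to $\mathcal E$ exactly when $(a+u)/2\le s\le u$. The average of $4\mathcal E$ is therefore $\int_I2\theta_I(u)e(u)\,du$. By concavity, the average of $\min\{HK,4\mathcal E\}$ is at most $W(I)$.

Finally, $I$ contains a sample with probability at most $Kf/\bar r$. Substituting these three facts into (14) proves the lemma. ∎

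## Appendix D: Proof of Lemma 4

Work under $\mathbb P^0$.

*Step 1: The weight has no persistent bias.* If $I$ is a union of $n$ consecutive cells, let $b(I)\in[-1,1]$ be the average of $2\theta_I-1$ over the midpoints of these cells. Reversing time changes the sign of $b(I)$.

Fix $n$, and let $S_M$ be the sum of $b$ over $M$ consecutive groups of $n$ cells, starting at time $0$. Let $S_M^-$ be the corresponding sum over the $M$ groups before time $0$. By (R),
$$\mathbb E^0[S_M^-S_M]=-\mathbb E^0\big[(\mathbb E^0[S_M|Z_0])^2\big]\le0 .$$
By stationarity, $\mathbb E^0[S_{2M}^2]\le2\,\mathbb E^0[S_M^2]$. Thus $\|S_M\|_2\le\sqrt M$ when $M$ is a power of two. Expanding a general $M$ in binary gives $\|S_M\|_2\le4\sqrt M$.

Let $I_j$ consist of cells $j+1,\dots,j+n$. Splitting the indices into residue classes modulo $n$ and applying the Cauchy-Schwarz inequality gives, for every $\ell'\ge1$,
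$$\mathbb E^0\Big|\frac1{\ell'}\sum_{j=0}^{\ell'-1}b(I_j)\Big|\le4\sqrt{n/\ell'} .\tag{15}$$

*Step 2: A scale at which the error is evenly spread.* Let $d_\ell$ be the error on the first $\ell$ cells, divided by $\ell$. Then $\mathbb E^0[d_\ell]\le D/\bar r\le1$. By stationarity and concavity, $\mathbb E^0\sqrt{d_\ell}\in[0,1]$ is nondecreasing along $\ell=K_0R^{2i}$, $0\le i\le R$. Hence two consecutive terms $\ell$ and $\ell'=R^2\ell$ satisfy
$$\mathbb E^0\sqrt{d_{\ell'}}-\mathbb E^0\sqrt{d_\ell}\le1/R .$$
Set $K=R\ell$ and $d=d_{\ell'}$.

Divide the first $\ell'$ cells into groups $\beta$ of $\ell$ cells. Let $d_\beta$ be the error per cell in $\beta$, and let $\langle\cdot\rangle$ denote the average over the groups. The variable $\Gamma=\sqrt d-\langle\sqrt{d_\beta}\rangle$ is nonnegative and has mean at most $1/R$. Moreover,
$$\big\langle(\sqrt{d_\beta}-\sqrt d)^2\big\rangle=2\sqrt d\,\Gamma,\qquad\big\langle(\sqrt{d_\beta}+\sqrt d)^2\big\rangle\le4d .$$
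On $\{d\le H\}$, the Cauchy-Schwarz inequality gives $\langle|d_\beta-d|\rangle\le3H\sqrt\Gamma$. Therefore
$$\mathbb E^0\big[1\{d\le H\}\,\langle|d_\beta-d|\rangle\big]\le3H/\sqrt R .\tag{16}$$

*Step 3: Conclusion.* Take $n=N$ in the definition of $I_j$. By stationarity, $\mathbb E^0W(I)$ is the expectation of the average of $W(I_j)$ over $0\le j<\ell'$. On $\{d>H\}$, this average is at most $HK\le dK$.

Suppose now that $d\le H$. The function $2\theta_{I_j}1_{I_j}$ has total variation $4$. If $j+N\le\ell'$, bounding this function by its supremum on each group gives
$$\int_{I_j}2\theta_{I_j}e\le d\big[N(1+b(I_j))+4\ell\big]+2\ell\sum_{\beta\text{ meets }I_j}|d_\beta-d| .$$
At most $N$ indices $j$ have $j+N>\ell'$, and for them we use $W(I_j)\le HK$. Each group meets $I_j$ for at most $N+\ell$ values of $j$. The average of $W(I_j)$ is thus at most
$$dN+\frac{HKN}{\ell'}+4H\ell+HN\Big|\frac1{\ell'}\sum_jb(I_j)\Big|+2(N+\ell)\langle|d_\beta-d|\rangle .$$

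The variable $N$ is independent of the cells, with $\mathbb E[N]=K$ and $\mathbb E[N^{3/2}]\le2K^{3/2}$. Combining the two cases with (15) and (16) gives
$$\mathbb E^0W(I)\le K\,\mathbb E^0[d]+HK\Big(\frac5R+\frac{20}{\sqrt R}\Big)\le K\Big(\frac D{\bar r}+\varepsilon\Big).\qquad∎$$

## Appendix E: Proof of Theorem 2

*Lower bounds.* The second bound in (2) follows from (1), since $\mathsf{mse}_{\rm seg}\le\mathsf{mse}_{\rm hold}$ and $\mathsf{mse}_{\rm causal}\le\mathsf{mse}_{\rm opt}$.

For the first bound, fix $t$. For $s\le t$, put $i(s)=N_s+1$. The event $\{i(s)=i\}$ is determined by $Z$, $U$ and $Y_1,\dots,Y_{i-1}$. Hence $Y_{i(s)}$ has the law of $Y$ and is independent of $Z$. On the event $A_s=\{Y_{i(s)}\ge t-s\}\in\mathcal F_s$, no packet generated after $s$ arrives by time $t$. There $\hat X_t=m_s(t)$.

Take a grid $0=s_0<\dots<s_n=t$, and let $\sigma$ be the first grid point $s$ at which $A_s$ holds. Then $\hat X_t$ is $\mathcal F_\sigma$-measurable. With $M_s=\mathbb E[X_t|\mathcal F_s]$, which is a function of $Z_s$,
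$$\begin{aligned}\mathbb E|X_t-\hat X_t|^2&\ge\mathbb E|M_t-M_\sigma|^2\ge\sum_i\mathbb E\big[1_{A_{s_i}}|M_{s_{i+1}}-M_{s_i}|^2\big]\\&=\sum_i\mathbb P(Y\ge t-s_i)\,\big[p(t-s_i)-p(t-s_{i+1})\big].\end{aligned}$$
As the mesh tends to zero, the last sum tends to $\mathbb E[p(\min\{Y,t\})]$. Letting $t\to\infty$ gives $\mathsf{mse}_{\rm opt}\ge\mathsf{mse}_Y$.

*Upper bound.* Let the sampler simulate the zero-delay hold policy obtained in Section IV-A, with output $\tilde X_t$. Divide time into consecutive slots as follows. At the start of a slot, if the simulated policy has a new point, send its current point, and let the slot last for that packet's service time. Otherwise remain idle for a privately generated independent copy of $Y$.

The rate does not increase. Given $(Z,\tilde X)$, the slot lengths are i.i.d. copies of $Y$, so they are independent of $(Z,\tilde X)$.

After the first slot, the estimate is $\tilde X_{u(t)}$, where $u(t)$ is the start of the last completed slot. Write
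$$X_t-\tilde X_{u(t)}=(X_t-X_{u(t)})+(X_{u(t)}-\tilde X_{u(t)}).$$
By the renewal-reward theorem, the time-average mean square of the first term is $\mathsf{mse}_{\rm zw}$. Since $u(t)\to\infty$ independently of $(Z,\tilde X)$, that of the second term is at most $\limsup_u\mathbb E|X_u-\tilde X_u|^2$. Minkowski's inequality gives (3).

*Comparison of the age terms.* By reversibility and the spectral theorem, $\mathbb E\langle X_0,X_t\rangle=\int e^{-\lambda t}\nu(d\lambda)$ for a finite measure $\nu$ on $[0,\infty)$. Thus
$$p(t)=\int(1-e^{-2\lambda t})\,\nu(d\lambda),\qquad q(t)=2p(t/2).$$
In particular, $q$ is concave and nondecreasing, and $p(t)/t$ is convex.

Put $y=\mathbb E[Y^2]/\mathbb E[Y]$. Jensen's inequality under the size-biased law of $Y$ gives $\mathsf{mse}_Y\ge p(y)/\kappa$. Jensen's inequality for $q$ gives
$$\mathsf{mse}_{\rm zw}\le q(\mathbb E[Y]+y/2)\le2p(y)\le2\kappa\,\mathsf{mse}_Y .\qquad∎$$

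## Appendix F: Proof of Theorem 3

Assume $\varepsilon\le1/2$. By Theorem 1 and the restarting argument, there is a stationary hold policy with error at most $D_1=(1+\varepsilon)D$ and rate at most $f_1=2C_\varepsilon f$. We compare the level-crossing policy with this reference policy.

*Step 1: One cycle.* For $a<x<b$, a **cycle** starts when $Z$ first hits $x$ after being outside $(a,b)$, and ends when $Z$ next leaves $(a,b)$. We use two standard facts, in our normalization [22]:

- Upcrossings of an interval of length $l$ occur at rate $1/l$. Cycles therefore occur at rate $1/(x-a)+1/(b-x)$.
- The expected occupation measure of a cycle is $G(x,y)\,\pi(dy)$, where
$$G(x,y)=\frac{(\min\{x,y\}-a)(b-\max\{x,y\})}{b-a}.$$

Fix $m$, and let $\Xi$ be the integral of $|X_t-m|^2$ up to the exit from $(a,b)$. The function $y\mapsto\mathbb E_y\Xi$ is concave and nonnegative. If $x$ lies in the closed middle third of $(a,b)$, the Markov property gives
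$$\mathbb E_x\Xi^2\le2\,\mathbb E_x\Xi\cdot\sup_y\mathbb E_y\Xi\le6(\mathbb E_x\Xi)^2 .$$

Let $0\le v\le\min_m\mathbb E_x\Xi$. Given the past at the start of the cycle, let $\rho$ be the probability that the reference policy samples inside it. By the Cauchy-Schwarz inequality, the conditional expected error of that policy in the cycle is at least
$$v\big(1-\sqrt{6\rho}\big)^+\ge(1-\alpha)v-\frac{3v\rho}{2\alpha}\qquad\text{for every }\alpha>0.\tag{17}$$

*Step 2: The levels.* Rough intervals have lengths bounded below, the parent of a rough interval is rough, and every point lies in a rough interval. The maximal non-rough intervals therefore form a locally finite tiling.

Adjacent tiles differ in length by a factor of at most two. Indeed, suppose that a tile $Q'$ touches a tile $Q$ and $|Q'|\ge4|Q|$. Then $3Q'$ contains the triple of the rough parent of $Q$, which would make $Q'$ rough. Consequently $z_i$ lies in the closed middle third of $(z_{i-1},z_{i+1})$.

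The holding periods of the level-crossing policy are the cycles for $(z_{i-1},z_i,z_{i+1})$. The cycle rate times $G(z_i,\cdot)$ equals $\varphi_i$, which proves (4). It also shows that $m_i$ minimizes the expected error of such a cycle. Call this minimum $v_i$. If $Q$ is the longer of the two tiles at $z_i$, then both tiles lie in $3Q$ and $G\le|Q|$. Hence $v_i\le\lambda$.

Sum (17) over these cycles, with $v=v_i$ and $\alpha=\varepsilon$. The level-crossing error $D_{\rm lc}$ satisfies
$$(1-\varepsilon)D_{\rm lc}\le D_1+\frac{3\lambda f_1}{2\varepsilon}.\tag{18}$$

*Step 3: The rate.* Every tile is a child of a rough interval, so the rate is at most $8\sum_{Q\text{ rough}}1/|Q|$.

Call a rough $Q$ **terminal** if $5Q$ meets no $5Q'$ with $Q'$ rough and shorter. From any rough $Q$, a chain of successively shorter rough intervals leads to a terminal one whose center is within $10|Q|$ of the center of $Q$. At most 21 dyadic intervals of each length lead to a given terminal interval. Hence
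$$\sum_{Q\text{ rough}}\frac1{|Q|}\le42\sum_{Q\text{ terminal}}\frac1{|Q|}.$$
Terminal intervals whose fivefold enlargements meet have equal lengths. Each point therefore lies in the interior of at most five of these enlargements.

For a terminal $Q$, consider the cycles from its center to the ends of $5Q$. They occur at rate $4/(5|Q|)$, and $G\ge|Q|/2$ on $3Q$. We may thus apply (17) with $v=\lambda/2$ and $\alpha=1/2$. Summing over all such cycles gives
$$\frac\lambda5\sum_{Q\text{ terminal}}\frac1{|Q|}\le5\Big(D_1+\frac{3\lambda f_1}2\Big).$$
The level-crossing rate is therefore $O(D_1/\lambda+f_1)$, with an absolute implied constant.

*Step 4: Conclusion.* Take $\lambda=\varepsilon^2D_1/f_1$. The rate is $O(\varepsilon^{-2}C_\varepsilon f)$, and (18) gives $D_{\rm lc}\le(1+O(\varepsilon))D$. Rescaling $\varepsilon$ proves the zero-delay claim.

After the first level is reached, the policy agrees with its stationary version. Hence $\mathbb E|X_t-\hat X_t|^2$ is bounded and tends to $D_{\rm lc}$, so the upper-bound argument of Appendix E applies to it. ∎
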